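# Finite sample performance of linear least squares: a sharp bound for every design distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples that linear least squares needs to reach $L_\infty$ error $r$ with probability $1-\varepsilon$, under a bounded random design and sub-Gaussian noise. Existing bounds first require a well conditioned sample covariance, and for a given design they can be loose by a power of the dimension $p$. We prove that the error probability is at most $3p\,e^{-I(r)(N-D)}$, where $I(r)$ is the exact Gaussian-noise error exponent of the design. The delay $D=O(K\log N)$, with $K$ the maximal leverage, does not depend on $r$, and its order is optimal. For Gaussian noise we determine the minimax number of samples for every bounded design, every accuracy and every $\varepsilon\le 1/2$: its square root is given by a single formula, up to $15\sqrt{K\log 2p}$. We also treat unbounded designs and martingale difference noise.

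## I. Introduction

### A. Related Work

Least squares is a standard tool in channel estimation, localization and imaging, where a designer must decide how many samples to collect. Krikheli and Leshem [1] asked how many samples keep all $p$ coordinates of the error below $r$ with probability $1-\varepsilon$. In their model the noise is sub-Gaussian with parameter $R$, the entries of the design matrix $A$ are bounded by $\alpha$, and the rows have a second moment matrix $M$ with extreme eigenvalues $\sigma_{\min},\sigma_{\max}$. Their answer has the order (see Remark 3.2)

$$\left(\frac{\alpha^2R^2}{\sigma_{\min}^2r^2}+\frac{p\alpha^2\sigma_{\max}}{\sigma_{\min}^2}\right)\log\frac{2p}{\varepsilon}.\tag{1}$$

Better bounds follow from work on sample covariance matrices. On the event $A^TA\succeq cNM$, a conditional tail bound shows that $2R^2\max_i(M^{-1})_{ii}\log(2p/\varepsilon)/(cr^2)$ samples control the noise. Write $K$ for the maximal leverage of a row and $\kappa\le K$ for the maximal kurtosis of its marginals. The number of samples used to secure that event has order

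- $K\log(p/\varepsilon)$ by the matrix Chernoff inequality [2], as in [3], [4];
- $\kappa(p+\log(1/\varepsilon))$ by Oliveira's theorem [5];
- $K'\log p+\kappa\log(1/\varepsilon)$, with a matrix variance $K'\le K$, by El Hanchi, Maddison and Erdogdu [6];
- at least $(p+\log(1/\varepsilon))/\beta_0$ by the small-ball method [7], where $\beta_0$ is the small-ball probability.

Mourtada [8] studied the extreme lower tail and expressed the expected risk through leverage scores. Weinberger [9] recently found sharp worst-case sampling thresholds on the Boolean cube. For Gaussian noise, [6] shows that least squares is minimax for quantile risks, and evaluates the squared-error risk up to constants beyond the threshold above.

It is classical that Chernoff information limits the error exponent of tests and estimators [10], [11]. Large deviations of the residual sum of squares were computed for Gaussian designs by the replica method in [12]. The closest finite sample bound with an exact exponent that we know concerns the noiseless problem. El Hanchi and Erdogdu [13] proved that $A$ is rank deficient with probability at most $\binom N{p-1}\rho^{N-p+1}$, where $\rho$ is the largest mass of a hyperplane. The scenario bound of [14] has the same form.

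### B. Contribution

Under the assumptions of [1] we prove a tail bound with the exact exponent of the given design (Theorem 3.1). The coefficient of $\log(1/\varepsilon)$ in the resulting sample size cannot be improved for any i.i.d. design or by any estimator (Theorem 3.5). No separate term $K\log(1/\varepsilon)$ or $\kappa\log(1/\varepsilon)$ appears. For Gaussian noise we also remove the loss from the union bound and obtain a two-sided formula for the number of samples (Theorem 3.6). Section V gives a $\pm1$ design for which our bound is $O(p\log p)$, while (1) and all four conditions above require order $p^{3/2}$ or more.

## II. Problem Formulation

We observe

$$x=A\theta_0+v,\tag{2}$$

where $A\in\mathbb R^{N\times p}$ has random rows $a_n^T$, the parameter $\theta_0\in\mathbb R^p$ is unknown, and $v$ is noise. Put $S=A^TA$ and $\hat\theta=S^{-1}A^Tx$. The quantity to be bounded is

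$$P_N(r)=P\big(\|\hat\theta-\theta_0\|_\infty>r\big),$$

where a singular $S$ always counts as an error.

**Definition 2.1.**

1. A variable $v$ is sub-Gaussian with parameter $R$ if $Ee^{sv}\le e^{s^2R^2/2}$ for all real $s$.
2. The *error exponents* of the design are
$$I_i(r)=\inf_n\ \inf_{w:\,w_i=r}\ -\log E\exp\Big(-\frac{(a_n^Tw)^2}{2R^2}\Big),\qquad I(r)=\min_{i\le p}I_i(r).\tag{3}$$
For i.i.d. rows the infimum over $n$ plays no role. We often omit $r$.
3. When $Ea_na_n^T=M\succ0$ for all $n$, we set
$$\nu=\max_i(M^{-1})_{ii},\qquad J=\frac{r^2}{2R^2\nu},\qquad \kappa=\sup_{n,\,w\ne0}\frac{E(a_n^Tw)^4}{(w^TMw)^2}.$$
4. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The identity matrix is $\mathrm{Id}$.

**Remark 2.2.** For Gaussian noise, $I(r)$ is the least Chernoff information, per sample, between parameters at $L_\infty$ distance $2r$. The normal approximation predicts the exponent $J$ instead. They satisfy

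$$\frac1J\le\frac1I\le\frac1J+\kappa.\tag{4}$$

To see this, let $X=(a_n^Tw)^2/(2R^2)$. The least value of $EX$ over the vectors $w$ in (3) is $J$. The Jensen and Cauchy–Schwarz inequalities give

$$EX\ge-\log Ee^{-X}\ge E(1-e^{-X})\ge E\frac X{1+X}\ge\frac{(EX)^2}{EX+EX^2}\ge\frac{EX}{1+\kappa EX}.$$

**Remark 2.3.** We use four known facts.

**(F1)** *Matrix Chernoff* [2]. Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $K$, with $EY=\mu\,\mathrm{Id}$. Then $m\exp(-\mu(1-t+t\log t)/K)$ bounds $P(\lambda_{\min}(Y)\le t\mu)$ for $0\le t\le1$, and bounds $P(\lambda_{\max}(Y)\ge t\mu)$ for $t\ge1$.

**(F2)** *Anderson's inequality* [15]. The centered Gaussian measure of a symmetric convex set does not increase when the set is translated or the covariance is increased.

**(F3)** *Gaussian isoperimetry* [16]. If $f$ is a 1-Lipschitz function of a standard Gaussian vector and $P(f>s)\le\bar\Phi(t)$, then $P(f>s+u)\le\bar\Phi(t+u)$ for $u\ge0$.

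**(F4)** *Craig's formula* [17]. For $X\ge0$,
$$2\bar\Phi(\sqrt{2X})=\frac2\pi\int_0^\infty\frac{e^{-X(1+t^2)}}{1+t^2}\,dt.$$

## III. Main Result

We list the assumptions, state and discuss the theorem, and then outline and give its proof.

- **A1:** $a_n^TM^{-1}a_n\le K$ almost surely, for every $n$.
- **A2:** The rows are independent and $Ea_na_n^T=M\succ0$.
- **A3:** The $v_n$ are independent of one another and of $A$.
- **A4:** Each $v_n$ is sub-Gaussian with parameter $R$.

The entrywise bound of [1] implies A1 with $K=p\alpha^2/\sigma_{\min}$. Independence of the rows is also used in [1], through the matrix Bernstein inequality. Taking expectations in A1 gives $K\ge p$, and $(a_n^Tw)^2\le Kw^TMw$ gives $\kappa\le K$.

**Theorem 3.1 (Main Theorem).** *Assume A1–A4 and put*

$$N_0=\lceil5K\log p+40K\rceil,\qquad D(N)=N_0+17K\log(N/N_0).$$

*For every $r>0$ and $N\ge N_0$,*

$$P_N(r)\le3\sum_{i=1}^p\exp\big(-I_i(r)\,(N-D(N))\big).\tag{5}$$

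*In particular, for $0<\varepsilon<1$ we have $P_N(r)\le\varepsilon$ whenever $N\ge N(r,\varepsilon)$, where*

$$N(r,\varepsilon)=N_1+N_0+30K\log\Big(1+\frac{N_1}{N_0}\Big),\qquad N_1=\frac{\log(3p/\varepsilon)}{I(r)}.\tag{6}$$

### A. Discussion

Apart from the union bound, the cost of having many unknown parameters is a loss of $D(N)$ samples. Every remaining sample contributes the full exponent. It matters that this loss does not depend on $r$. A covering argument would produce a prefactor $e^{cp}$ and so cost $cp/I(r)$ samples, which for small $r$ is the $L_2$ rate.

We always have $N(r,\varepsilon)\le\frac74N_1+N_0$, and $N(r,\varepsilon)/N_1\to1$ as $N_1/N_0\to\infty$. If only moments of the design are known, (4) gives

$$N_1\le\Big(\frac{2R^2\nu}{r^2}+\kappa\Big)\log\frac{3p}\varepsilon\le\frac1{\sigma_{\min}}\Big(\frac{2R^2}{r^2}+p\alpha^2\Big)\log\frac{3p}\varepsilon .$$

Even this weakened form saves the factors $\alpha^2/\sigma_{\min}$ and $\sigma_{\max}/\sigma_{\min}$ in the two terms of (1).

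**Remark 3.2.** Expression (1) is the order of the martingale theorem in [1], and it agrees with the rate announced there for the main theorem. The formula printed in that main theorem is too small when $\varepsilon$ is small. Take $p=1$, $a_n=1$ and standard normal noise, and choose $s=1/4$ and $s=r^2/8$ in its two infima. The formula then gives $\limsup_{r\to0}r^2N=O(\sqrt{\log(3/\varepsilon)})$. The sample mean, however, needs $r^2N\ge(2-o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. No result of [1] is used below.

### B. Proof Outline

Given $A$, coordinate $i$ is in error with probability at most $2e^{-Z}$. Here $Z$ is a multiple of the residual sum of squares when column $i$ is regressed on the other columns. We follow $Ee^{-Z}$ as rows are added.

A new row adds its squared prediction residual to $Z$, damped by its leverage. Without damping it would contribute a factor at most $e^{-I_i}$. At step $n$, the well sampled directions reduce the exponent by a fraction $O(K/n)$. We absorb the weakly sampled directions by averaging the regression coefficient over a Gaussian supported on them. By exchangeability, this costs $O(k/n)$ when there are $k$ such directions.

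Weak directions cannot be excluded, because they may be typical on the error event. Each one, however, costs a factor $e^{-cn/K}$ in probability. An event of probability $e^{-nI_i}$ therefore carries about $KI_i$ of them at most. The loss at step $n$ is again a fraction $O(K/n)$ of $I_i$, and these fractions add up to the delay.

The update formula is the classical one for recursive residuals [18]. Averaging leverage scores by exchangeability is used for the expected risk in [8]. Here we apply it under an exponential tilt, and only to the weak directions.

### C. Proof of the main theorem

We need two lemmas, proved in Appendices A and B. For $T\succ0$ with eigenvalues $s_m$ and orthonormal eigenvectors $u_m$, define

$$Q_n(T)=\sum_{m:\,s_m<n/8}s_m^{-1}u_mu_m^T .$$

In both lemmas $b_1,\dots,b_n\in\mathbb R^d$ satisfy $\|b_j\|_2^2\le K$, the matrix $T$ is $\delta\,\mathrm{Id}+\sum_jb_jb_j^T$ with $\delta>0$, and $k$ is the number of eigenvalues of $T$ below $n/4$.

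**Lemma 3.3.** *Let $n\ge40K$ and $q_j=b_j^TQ_n(T-b_jb_j^T)\,b_j$. Then*

$$\sum_{j=1}^n\frac{q_j}{1+q_j}\le\min\Big\{d,\frac{25}{16}k\Big\}.$$

**Lemma 3.4.** *If the $b_j$ are independent and $Eb_jb_j^T=\mathrm{Id}$, then*

$$\log E\exp\Big(\frac{nk}{5K}\Big)\le d\,e^{-n/(5K)}.$$

*Proof of Theorem 3.1.*

**Step 1: reduction to a Laplace transform.** Define

$$Z^{(i)}=\min_{w:\,w_i=r}\frac{\|Aw\|_2^2}{2R^2}.$$

If $S$ is invertible, then $Z^{(i)}=r^2/(2R^2(S^{-1})_{ii})$. Also $(\hat\theta-\theta_0)_i=c^Tv$, where $c$ depends only on $A$ and $\|c\|_2^2=(S^{-1})_{ii}$. By A3 and A4, $P(|c^Tv|>r\mid A)\le2e^{-Z^{(i)}}$. If $S$ is singular, some $Z^{(i)}$ vanishes. Hence

$$P_N(r)\le2\sum_iEe^{-Z^{(i)}}.\tag{7}$$

To prove (5) it suffices to show that

$$Ee^{-Z^{(i)}}\le\tfrac32\exp\big(-I_i\,(N-D(N))\big).\tag{8}$$

For $p=1$ this follows directly from independence. Let $d=p-1\ge1$ and fix $i$.

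**Step 2: an auxiliary regression.** Let $\tilde a_n$ and $\tilde M$ be $a_n$ and $M$ with index $i$ deleted. Put $y_n=ra_{ni}/R$ and $b_n=\tilde M^{-1/2}\tilde a_n$. Then

$$Eb_nb_n^T=\mathrm{Id},\qquad\|b_n\|_2^2\le K,\qquad Ee^{-(y_n-b_n^T\beta)^2/2}\le e^{-I_i}\quad\text{for all }\beta\in\mathbb R^d.\tag{9}$$

The norm bound holds because $\|b_n\|_2^2$ is the maximum of $(a_n^Tw)^2/w^TMw$ over nonzero $w$ with $w_i=0$.

Reorder the $N$ pairs by an independent uniform permutation. This leaves $Z^{(i)}$ unchanged and makes the pairs exchangeable. Given the permutation, they are independent and satisfy (9). Let $\mathcal F_n$ be generated by the permutation and the first $n$ pairs.

Fix $\delta>0$ and set

$$Z_n=\frac12\min_\beta\Big\{\delta\|\beta\|_2^2+\sum_{j\le n}(y_j-b_j^T\beta)^2\Big\},\qquad T_n=\delta\,\mathrm{Id}+\sum_{j\le n}b_jb_j^T.$$

Let $\beta_n$ be the minimizer, and let $F_n=-\log Ee^{-Z_n}\ge0$. Completing the square around $\beta_{n-1}$ gives

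$$Z_n-Z_{n-1}=\frac{e_n^2}{2(1+b_n^TT_{n-1}^{-1}b_n)},\qquad e_n=y_n-b_n^T\beta_{n-1}.$$

**Step 3: adding a row.** Let $N_0<n\le N$. Put $Q=Q_n(T_{n-1})$, $q=b_n^TQb_n$ and $\gamma=(1+8K/n)^{-1}$. Since $T_{n-1}^{-1}\preceq Q+(8/n)\mathrm{Id}$, we have $1+b_n^TT_{n-1}^{-1}b_n\le(1+q)/\gamma$. Therefore

$$\frac{e^{-(Z_n-Z_{n-1})}}{\sqrt{1+q}}\le W^\gamma,\qquad W=\frac1{\sqrt{1+q}}\exp\Big(-\frac{e_n^2}{2(1+q)}\Big).$$

For an independent standard Gaussian vector $g$, a one-dimensional Gaussian integral gives

$$W=E_g\exp\Big(-\tfrac12\big(y_n-b_n^T(\beta_{n-1}+Q^{1/2}g)\big)^2\Big).$$

Both $\beta_{n-1}$ and $Q$ are $\mathcal F_{n-1}$-measurable, so (9) yields $E(W\mid\mathcal F_{n-1})\le e^{-I_i}$. By concavity of $t\mapsto t^\gamma$,

$$E\big[(1+q)^{-1/2}e^{-Z_n}\big]\le e^{-\gamma I_i-F_{n-1}}.\tag{10}$$

**Step 4: removing the weight.** Apply Lemma 3.3 with $T=T_n$, and note that $q=q_n$. Let $E^*$ be expectation under the probability measure with density $e^{F_n-Z_n}$. Since $Z_n$ is symmetric in the first $n$ pairs, $q_1,\dots,q_n$ have the same law under this measure. Using $(1+q)^{-1/2}\ge1-q/(1+q)$, we get

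$$E\big[(1+q)^{-1/2}e^{-Z_n}\big]\ge e^{-F_n}(1-\eta),\qquad\eta=\frac1nE^*\min\Big\{d,\frac{25}{16}k\Big\}.\tag{11}$$

Here $\eta\le d/n\le1/40$, so $-\log(1-\eta)\le\frac{40}{39}\eta$.

**Step 5: counting weak directions.** The density of the tilted measure is at most $e^{F_n}$. Jensen's inequality and Lemma 3.4, applied given the permutation, yield

$$E^*k\le\frac{5K}n\log E^*e^{nk/(5K)}\le\frac{5K}n\big(F_n+de^{-n/(5K)}\big)\le\frac{5K}n(F_n+1).$$

Combine this with (10) and (11). Since $\gamma\ge1-8K/n$ and $\frac{40}{39}\cdot\frac{25}{16}\cdot5<9$,

$$F_n\ge F_{n-1}+\Big(1-\frac{8K}n\Big)I_i-\frac{9K}{n^2}(F_n+1).\tag{12}$$

**Step 6: summation.** We claim that for $N_0\le n\le N$,

$$F_n\ge H_n:=\sum_{m=N_0+1}^n\Big[\Big(1-\frac{17K}m\Big)I_i-\frac{9K}{m^2}\Big].$$

This holds at $n=N_0$. If $F_n>nI_i$, it holds because $H_n\le nI_i$. If $F_n\le nI_i$, it follows from (12) and the claim for $n-1$.

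Comparing the sums with integrals gives $H_N\ge I_i(N-D(N))-9/40$, and $e^{9/40}<3/2$. As $\delta\downarrow0$, $Z_N$ decreases to $Z^{(i)}$. Monotone convergence proves (8), and hence (5).

It remains to solve for $N$. For $t\ge0$,

$$N\ge N_0+t+30K\log(1+t/N_0)\quad\Longrightarrow\quad N-D(N)\ge t.\tag{13}$$

Indeed, writing $N=N_0+t+u$, we have

$$17K\log\frac N{N_0}\le17K\log\Big(1+\frac t{N_0}\Big)+\frac{17Ku}{N_0}\le\Big(\frac{17}{30}+\frac{17}{40}\Big)u\le u .$$

Taking $t=N_1$ proves (6). ∎

### D. A matching lower bound

**Theorem 3.5.** *Let the rows be i.i.d. with any law, and let $v\sim\mathcal N(0,R^2\mathrm{Id})$ be independent of $A$. For every $N$, every $r>0$ and every estimator $\tilde\theta$,*

$$\sup_{\theta_0}P\big(\|\tilde\theta-\theta_0\|_\infty>r\big)\ \ge\ P_N(r)\ \ge\ 2\bar\Phi\big(\sqrt{2NI(r)}\big).$$

*Proof.* The first inequality is the Bayesian argument of [6], [8]. Under the prior $\mathcal N(0,R^2\delta^{-1}\mathrm{Id})$, the posterior is Gaussian with covariance $R^2(S+\delta\,\mathrm{Id})^{-1}$. By (F2), the cube of half-side $r$ with the most posterior mass is centered at the posterior mean. As $\delta\downarrow0$, this mass tends to the success probability of least squares given $A$, which is zero for singular $S$. Averaging over $A$ proves the inequality.

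For the second inequality, Step 1 with Gaussian noise gives

$$\max_iE\,2\bar\Phi\big(\sqrt{2Z^{(i)}}\big)\le P_N(r)\le\sum_iE\,2\bar\Phi\big(\sqrt{2Z^{(i)}}\big).\tag{14}$$

By (F4) and Jensen's inequality $Ee^{-(1+t^2)Z}\ge(Ee^{-Z})^{1+t^2}$,

$$P_N(r)\ge2\bar\Phi\Big(\sqrt{-2\log Ee^{-Z^{(i)}}}\Big).\tag{15}$$

Every fixed $w$ with $w_i=r$ satisfies $Z^{(i)}\le\|Aw\|_2^2/(2R^2)$. Independence therefore gives $Ee^{-Z^{(i)}}\ge e^{-NI_i}$. ∎

### E. The number of samples for Gaussian noise

Theorems 3.1 and 3.5 match as $\varepsilon\to0$. For moderate $\varepsilon$, correlations between the coordinates also matter. Let $\xi\sim\mathcal N(0,M^{-1}/\nu)$, and define $z_\varepsilon$ by $P(\|\xi\|_\infty>z_\varepsilon)=\varepsilon$.

**Theorem 3.6.** *Assume A1–A3, with i.i.d. rows and $\mathcal N(0,R^2)$ noise. Let $N^*(r,\varepsilon)$ be the least $N$ with $P_N(r)\le\varepsilon$. For all $r>0$ and $0<\varepsilon\le1/2$,*

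$$\left|\sqrt{N^*(r,\varepsilon)}-\frac{z_\varepsilon}{\sqrt{2I(r)}}\right|\le15\sqrt{K\log2p}.$$

The proof is in Appendix C. By Theorem 3.5, $N^*$ is also the minimax number of samples over all estimators. The error term depends on neither $r$ nor $\varepsilon$. Thus

$$N^*=(1+o(1))\,\frac{z_\varepsilon^2}{2I(r)}$$

along any sequence of designs, dimensions, accuracies and confidence levels for which $N^*/(K\log2p)\to\infty$.

### F. Least squares with an unbounded design

The exponent remains exact without any bound or moment condition on the rows, at the price of a larger prefactor. This extends the noiseless bound of [13] to noisy observations.

**Theorem 3.7.** *Let the rows be independent, and assume A3 and A4. For $N\ge p$,*

$$P_N(r)\le2\binom N{p-1}\sum_{i=1}^pe^{-(N-p+1)I_i(r)}.$$

*Proof.* Repeat Steps 1–4 for $n>d$, with $b_n=\tilde a_n$, $Q=T_{n-1}^{-1}$ and $\gamma=1$. In place of Lemma 3.3 use (16) below, which needs no norm bound. This gives $(1-d/n)e^{-F_n}\le e^{-I_i-F_{n-1}}$. Now use $F_d\ge0$ and $\prod_{n=d+1}^Nn/(n-d)=\binom Nd$, and let $\delta\downarrow0$. ∎

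## IV. Martingale Difference Noise Sequences

The upper bounds also cover the dependent noise model of [1]. Replace A3 and A4 by

- **A5:** $E(e^{sv_n}\mid A,v_1,\dots,v_{n-1})\le e^{s^2R^2/2}$ for all real $s$ and all $n$.

**Theorem 4.1.** *Theorems 3.1 and 3.7 hold under A5 in place of A3 and A4, with the same constants.*

*Proof.* If $c$ depends only on $A$, successive conditioning gives $E(e^{sc^Tv}\mid A)\le e^{s^2R^2\|c\|_2^2/2}$. This implies (7), which is the only step that involves the noise. ∎

## V. Examples

The first example compares Theorem 3.1 with earlier bounds. The other two show that both terms of $D(N)$ are needed.

**1. A polynomial gain.** Let $p\ge4$ be a power of two and $\eta=p^{-1/2}$. With probability $1-\eta$, draw a uniform row of a Hadamard matrix. Otherwise draw a uniform vector in $\{\pm1\}^p$. Then $M=\mathrm{Id}$ and $K=p$. Take $r=R$ and $\varepsilon=e^{-\sqrt p}$.

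The second component has kurtosis at most 3, so the inequalities of Remark 2.2 give $E(1-e^{-X})\ge1/5$ on it. Hence $I\ge\eta/5$, and (6) is $O(p\log p)$.

Testing along a Hadamard row gives $\kappa\ge p/2$ and a small-ball probability at most $2\eta$. So (1) and the four conditions of Section I all require order $p^{3/2}$ or more.

This loss is inherent in the event $S\succeq cNM$. A given Hadamard row is never selected from the first component with probability at least $(1-1/p)^N$. On that event, Markov's inequality gives $\lambda_{\min}(S)\le4\eta N$ with conditional probability at least $1/2$. For fixed $c>0$ and large $p$, the requirement $P(S\succeq cNM)\ge1-\varepsilon$ therefore forces $N=\Omega(p^{3/2})$.

**2. The term $K\log p$ is necessary.** Let $p=2m+1$ and

$$a=(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos mt,\sqrt2\sin mt),$$

where $t$ is uniform on $L=p+\lceil\sqrt p\rceil$ equally spaced points of the circle. Then $M=\mathrm{Id}$ and $K=p$. Any $p$ distinct rows are linearly independent. By compactness, $I(r)\to\log(L/(p-1))\sim p^{-1/2}$ as $r\to\infty$. For $\varepsilon=1/2$ and large $r$, both $N_1$ and $z_\varepsilon^2/(2I)$ are thus $O(\sqrt p\log p)$.

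After $\lfloor\frac14p\log p\rfloor$ draws, the number of unsampled points has mean $(1+o(1))p^{3/4}$ and variance at most its mean. So $S$ is singular with probability tending to one, and $N^*\ge\frac14K\log p$ for large $p$. Neither $N_0$ nor the error term in Theorem 3.6 can be reduced in order.

**3. The term $K\log N$ is necessary.** Fix $d=p-1\ge3$, $R=1$ and $r=2$. Let $a=(1,\Lambda u)$, with $u$ uniform on the unit sphere of $\mathbb R^d$. Then $K=p$.

The function $\psi(\beta)=-\log Ee^{-(2-u^T\beta)^2/2}$ is smooth and radial, and tends to infinity. It has a strict local maximum $\psi(0)=2$. Its minimum $I_1<2$ is therefore attained on a sphere of positive radius. The marginals of $u$ have bounded density, so $I_i\to\infty$ for $i\ge2$ as $\Lambda\to\infty$. Choose $\Lambda$ so that $I=I_1$.

With $T=\sum_nu_nu_n^T$, Gaussian integration over $\beta$ gives

$$Ee^{-Z^{(1)}}=(2\pi)^{-d/2}\int e^{-N\psi(\beta)}\,E_\beta\sqrt{\det T}\;d\beta .$$

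Under $E_\beta$ the $u_n$ are i.i.d. with density proportional to $e^{-(2-u^T\beta)^2/2}$. Within distance $N^{-1/2}$ of the minimizing sphere, $N\psi\le NI+O(1)$, and (F1) gives $E_\beta\sqrt{\det T}\ge cN^{d/2}$ for large $N$. Here the constants may depend on $p$. This shell has volume of order $N^{-1/2}$, so (15) yields, for Gaussian noise,

$$P_N(r)\ge c'N^{(p-3)/2}e^{-NI}.$$

Any delay for which (5) holds must therefore be at least $\frac{K-3}4\log N-O(1)$ as $N\to\infty$.

## VI. Concluding Remarks

We showed that least squares attains the exact error exponent of its design after a delay of $O(K\log N)$ samples. For Gaussian noise this led to a formula for the minimax number of samples that is uniform in accuracy and confidence.

Some questions remain. The delay is optimal as a function of $K$, $p$ and $N$, but not for each design. For designs with bounded kurtosis, [5] needs an additive term of order $p$ only. Evaluating $I(r)$ is in general a nonconvex problem, although (4) always brackets it. Finally, the two-sided formula of Theorem 3.6 is proved only for Gaussian noise.

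## Appendix A: Proof of Lemma 3.3

Fix $j$, and write $b=b_j$, $q=q_j$, $T'=T-bb^T\succ0$ and $h=b^TT^{-1}b<1$. The Sherman–Morrison formula gives

$$T'^{-1}=T^{-1}+\frac{T^{-1}bb^TT^{-1}}{1-h}.$$

Thus $\ell_j:=b^TT'^{-1}b=h/(1-h)$, and

$$\sum_j\frac{\ell_j}{1+\ell_j}=\operatorname{tr}\big(T^{-1}(T-\delta\,\mathrm{Id})\big)\le d.\tag{16}$$

Since $q_j\le\ell_j$, this proves the first bound.

Let $\Pi$ be the spectral projection of $T$ onto its eigenvalues below $n/4$. Put $b'=\Pi b$, $b''=b-b'$, $h'=b'^TT^{-1}b'$ and $h''=h-h'$. Then $0\le h''\le4K/n\le1/10$.

Suppose $T'u=su$ with $s<n/8$. Then $(T-s\,\mathrm{Id})u=(b^Tu)b$. On the range of $\mathrm{Id}-\Pi$, the operator $T-s\,\mathrm{Id}$ is at least $n/8$. Projecting onto this range and inverting there gives

$$b''^Tu=c\,b^Tu\qquad\text{with}\quad0\le c\le8K/n\le1/5.$$

Hence $|b^Tu|\le\frac54|b'^Tu|$. Summing over these eigenvectors of $T'$,

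$$q\le\frac{25}{16}\,b'^TT'^{-1}b'=\frac{25}{16}\Big(h'+\frac{h'^2}{1-h}\Big)=\frac{\omega t}{1-t},$$

where $t=h'/(1-h'')\in[0,1)$ and $\omega=\frac{25}{16}(1-h'')\ge1$. It follows that

$$\frac q{1+q}\le\frac{\omega t}{1-t+\omega t}\le\omega t=\frac{25}{16}h'.$$

The sum of $h'$ over $j$ equals $\operatorname{tr}(\Pi T^{-1}(T-\delta\,\mathrm{Id}))\le k$. ∎

## Appendix B: Proof of Lemma 3.4

Chernoff bounds for sums of extreme eigenvalues appear in Huang [19]. We derive the case we need from (F1).

For a symmetric $B$ and $1\le m\le d$, define the additive compound $B^{[m]}$ on $\bigwedge^m\mathbb R^d$ by

$$B^{[m]}(u_1\wedge\dots\wedge u_m)=\sum_{l=1}^mu_1\wedge\dots\wedge Bu_l\wedge\dots\wedge u_m .$$

It is symmetric, has dimension $\binom dm$, and depends linearly on $B$. Its eigenvalues are the sums of $m$ eigenvalues of $B$ with distinct indices.

The matrices $(b_jb_j^T)^{[m]}$ are therefore independent and positive semidefinite, with norm at most $K$ and mean $m\,\mathrm{Id}$. If $k\ge m$, their sum has an eigenvalue below $mn/4$. Since $\frac34-\frac14\log4>\frac25$, (F1) gives

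$$P(k\ge m)\le\binom dme^{-2mn/(5K)}.$$

Consequently

$$Ee^{nk/(5K)}\le\sum_{m=0}^d\binom dme^{-mn/(5K)}\le\exp\big(de^{-n/(5K)}\big).\qquad∎$$

## Appendix C: Proof of Theorem 3.6

Write $z=z_\varepsilon$, $\ell=\log2p$ and $G(s)=P(\|\xi\|_\infty>s)$. The largest variance of a coordinate of $\xi$ is 1, so $2\bar\Phi(z)\le\varepsilon\le2p\bar\Phi(z)$. In particular $z>2/3$. The bound $\bar\Phi(z)\ge z\varphi(z)/(1+z^2)$ then gives

$$\varepsilon\ge\frac{e^{-z^2/2}}{5z}.\tag{17}$$

We first record two estimates. Put $z_1=\sqrt{2N^*I}$. Theorem 3.5 gives $\bar\Phi(z_1)\le p\bar\Phi(z)$. Since $e^{s^2/2}\bar\Phi(s)$ is decreasing, $z^2-z_1^2\le2\ell$. Hence

$$\sqrt{N^*}\ge\frac{z-\min\{\sqrt{2\ell},\,2\ell/z\}}{\sqrt{2I}}.\tag{18}$$

Next, call $X>0$ *sufficient* if $P_N(r)\le\varepsilon$ whenever $N\ge N_0$ and $I\cdot(N-D(N))\ge X$. We have $\log(1+t)\le\sqrt t$, $30K\le N_0$ and $N_0+1\le64K\ell$. So (13) shows that every sufficient $X$ satisfies

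$$\sqrt{N^*}\le\sqrt{X/I}+\sqrt{N_0+1}\le\frac{\sqrt{2X}}{\sqrt{2I}}+8\sqrt{K\ell}.\tag{19}$$

**Case 1: $KJ>1/4$.** By (4), $1/I\le5K$, so the error in (18) is at most $\sqrt{5K\ell}$. By (5), $X=\log(3p/\varepsilon)$ is sufficient. By (17), $2X\le(z+1)^2+8\ell$, so $\sqrt{2X}\le z+4.1\sqrt\ell$. The error in (19) is at most $(4.1\sqrt{5/2}+8)\sqrt{K\ell}\le15\sqrt{K\ell}$.

**Case 2: $KJ\le1/4$ and $z^2KJ>\ell$.** Now $2I\ge J$, so $\ell/(z\sqrt{2I})\le\sqrt{K\ell}$. The error in (18) is at most $2\sqrt{K\ell}$.

The function $s\mapsto I(r\sqrt s)$ is concave and nondecreasing, being an infimum of such functions. By (4), $I(2r)\ge4J/(1+4KJ)\ge2I$. Therefore

$$I\big(r\sqrt{1+t^2}\big)\ge\big(1+\min\{t^2/3,1\}\big)I .$$

Insert (F4) into the upper bound in (14), and apply (8) at radius $r\sqrt{1+t^2}$. If $I\cdot(N-D(N))\ge X$, this gives

$$P_N(r)\le\frac{3p}2e^{-X}\Big(\frac2\pi\int_0^\infty e^{-Xt^2/3}dt+e^{-X}\Big)\le\frac{3p\,e^{-X}}{\sqrt X}.$$

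By (17), $X=z^2/2+5\ell$ is sufficient. Since $\sqrt{2X}\le z+5\ell/z$, the error in (19) is at most $13\sqrt{K\ell}$.

**Case 3: $KJ\le1/4$ and $z^2KJ\le\ell$.** Put $\tau=\sqrt{2KJ}$, so that $\tau\le1$ and $z\tau\le\sqrt{2\ell}$. By (4),

$$0\le\frac z{\sqrt{2I}}-\frac z{\sqrt{2J}}\le\frac{z\tau\sqrt K}4\le\sqrt{K\ell}.\tag{20}$$

It is therefore enough to compare $\sqrt{N^*}$ with $z/\sqrt{2J}$.

*Regularity of $G$.* For $u\ge0$ and either sign,

$$u\,\varphi(z+u)\le|G(z\pm u)-\varepsilon|\le16p\,\varphi(z)\,u\,e^{zu}.\tag{21}$$

For the lower bound, let $\bar\Phi(\zeta)=\varepsilon$, so that $0\le\zeta\le z$. By (F3), $G(z+u)\le\bar\Phi(\zeta+u)$ and $G(z-u)\ge\bar\Phi(\zeta-u)$. On $[\zeta-u,\zeta+u]$ we have $\varphi\ge\varphi(z+u)$.

For the upper bound, first let $u\le1/3$. At any $s\ge1/3$, the density of each $|\xi_i|$ is at most $(2/s)\sup_{t\ge s}t\varphi(t)\le6\varphi(s)$. The difference in (21) is thus at most $6pu\,\varphi(z-u)\le6pu\,\varphi(z)e^{zu}$. If $u>1/3$, the difference is at most $G(z-u)\le2p\,e^{-z^2/2+zu}$, by Chernoff's bound with parameter $z$. This suffices because $6\sqrt{2\pi}<16$.

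*Fluctuation of the design.* Let $s_-^2$ and $s_+^2$ be the extreme eigenvalues of $M^{-1/2}SM^{-1/2}$, with $s_\pm\ge0$. By (F2),

$$E\,G(\sqrt{2J}\,s_+)\le P_N(r)\le E\,G(\sqrt{2J}\,s_-).\tag{22}$$

Let $Y_\pm=\pm(s_\pm-\sqrt N)/\sqrt K$. Since $1-t+t\log t\ge(\sqrt t-1)^2$, (F1) gives $P(Y_\pm>y)\le pe^{-y^2}$ for $y\ge0$. Put $c=4\sqrt\ell$, $V_\pm=\max\{Y_\pm-c,0\}$ and

$$B_\pm=P(Y_\pm\le c)\,e^{-z\tau-\tau^2/2}-16p\,E\big(V_\pm e^{z\tau V_\pm}\big).$$

The first term is at least $\frac12e^{-\ell-1}=1/(4ep)$. Integrating the tail of $V_\pm$ gives

$$E\big(V_\pm e^{z\tau V_\pm}\big)\le pe^{-c^2}\int_0^\infty e^{-2(c-z\tau)u}\,du\le p\,(2p)^{-16}.$$

Hence $B_\pm>0$.

*Conclusion.* Suppose $\sqrt N\ge z/\sqrt{2J}+(c+1)\sqrt K$. Then $\sqrt{2J}s_-\ge z+\tau$ when $Y_-\le c$, and $\sqrt{2J}s_-\ge z-\tau V_-$ otherwise. By (21) and (22),

$$\varepsilon-P_N(r)\ge\tau\varphi(z)B_->0.$$

Suppose instead that $\sqrt N\le z/\sqrt{2J}-(c+1)\sqrt K$. Then $\sqrt{2J}s_+\le z-\tau$ when $Y_+\le c$, and $\sqrt{2J}s_+\le z+\tau V_+$ otherwise. In the same way,

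$$P_N(r)-\varepsilon\ge\tau\varphi(z)B_+>0.$$

Therefore $|\sqrt{N^*}-z/\sqrt{2J}|\le(c+1)\sqrt K+1\le7\sqrt{K\ell}$. Together with (20), this completes the proof. ∎

## References

[1] M. Krikheli and A. Leshem, "Finite sample performance of linear least squares estimation," arXiv:1810.06380, 2018.

[2] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[3] D. Hsu, S. M. Kakade and T. Zhang, "Random design analysis of ridge regression," *Found. Comput. Math.*, vol. 14, 2014.

[4] A. Cohen, M. A. Davenport and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[5] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[6] A. El Hanchi, C. J. Maddison and M. A. Erdogdu, "Minimax linear regression under the quantile risk," *COLT*, 2024, arXiv:2406.12145.

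[7] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[8] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[9] T. Weinberger, "Subspace uncertainty and sharp sampling thresholds on the Boolean cube," arXiv:2610.12358, 2026.

[10] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[11] G. L. Sievers, "Estimates of location: a large deviation comparison," *Ann. Statist.*, vol. 6, 1978.

[12] S. Bartolucci, F. Caccioli, F. Caravelli and P. Vivo, "Large deviations for linear regressions," arXiv:2609.03111, 2026.

[13] A. El Hanchi and M. A. Erdogdu, "Optimal excess risk bounds for empirical risk minimization on $p$-norm linear regression," arXiv:2310.12437, 2023.

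[14] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[15] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[16] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[17] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," *IEEE MILCOM*, 1991.

[18] R. L. Brown, J. Durbin and J. M. Evans, "Techniques for testing the constancy of regression relationships over time," *J. Roy. Statist. Soc. B*, vol. 37, 1975.

[19] D. Huang, "A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices," arXiv:1808.05550, 2018.
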